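# Pivoting reduces the growth factor of recursive matrix multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumas, Pernet and Sedoglavic bound the first-order rounding error of $\ell$ recursive levels of a fast matrix multiplication scheme by $O(\gamma_{p,q}^{\ell})$. The growth factor $\gamma_{p,q}$ depends on the scheme, on the output norm $p$ and on the input norm $q$. We add a deterministic pivoting step to the recursion, which preserves its number of products and the leading term of its cost. For $p,q\in\{2,\infty\}$ and every real $\langle m\times k\times n:r\rangle$ scheme with $\max(mk,kn,mn)<r<mkn$, this replaces $\gamma_{p,q}$, up to a subexponential term, by an explicit factor that is never larger.

For Strassen's algorithm on $N\times N$ matrices, sign changes and block exchanges alone lower the max-norm error bound from $O(N^{3.585})$ to $O(N^{2.272})$. With $(5+o(1))N^{\log_2 7}$ operations, other seven-product schemes reach $O(N^{2.183})$ in max-norm and $O(N^{0.593})$ in Frobenius norm, where the bound of Dumas et al. has exponent $3.33$. In the standard rounding model, these exponents are optimal for the respective schemes within a class of pivoting strategies that contains ours. Running a vanishing fraction of the operations in doubled precision lowers them further. All results are asymptotic in the recursion depth.

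## 1. Introduction

The accuracy of a recursive matrix multiplication algorithm is usually regarded as a property of its base scheme. Each level multiplies the error bound by a *growth factor*, and one looks for a scheme in which this factor is small.

In this paper we keep the scheme and choose, at each node of the recursion, how the operands are presented to it. We call this *pivoting*, by analogy with Gaussian elimination. Its cost is asymptotically negligible, and it lowers the exponent of the error bound.

For Strassen's algorithm [2], Brent [3] obtained the max-norm growth factor $12$, hence the error bound $O(N^{\log_2 12})$; see also [5]. Bini and Lotti [4] showed that $12$ is minimal among seven-product schemes whose coefficients are powers of two. Their analysis was extended in [6, 7], and Dai and Lim [8] treated the Frobenius norm. Schwartz et al. [10] state that the factor $12$ is compatible with the leading cost coefficient $5$ given by alternative bases [9].

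Dumas, Pernet and Sedoglavic [1, Theorem 18] unify these analyses through the factors $\gamma_{p,q}$. They then minimize a relaxation $\gamma_2$ and find a seven-product scheme with $\gamma_2=2\sqrt2+16/\sqrt3$, which Xie et al. [12] have since proved optimal. Its error exponents in [1] are $3.33$ for $(p,q)=(2,2)$ and $2.58$ for $(\infty,2)$. A recent $\langle4\times4\times4:48\rangle$ scheme reaches about $2.335$ for $(\infty,2)$ [11].

The closest work to ours varies the scheme inside the recursion. Castrapel and Gustafson [13], D'Alberto [14] and Ballard et al. [7, §4.5] use different variants at different nodes to spread the error over the output. For signed permutations of Strassen's scheme, the bound of [7] cannot fall below $8^\ell$ in this way, because $8$ is the mean of the stability vector $(12,4,4,12)$. Malik and Becker [15] observe experimentally that random signs and permutations reduce the error. De Silva et al. [16] rotate quadrants according to an error-based heuristic. Such transformations are therefore not new. We give a deterministic rule for choosing them, and the resulting worst-case exponent.

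**Contributions.** We work to first order in the standard rounding model, with $p,q\in\{2,\infty\}$ and $\max(mk,kn,mn)<r<mkn$.

- Theorem 8 shows that, with pivoting, the factor $\gamma_{p,q}$ of [1, Theorem 18] can be replaced by an explicit factor $\xi_{p,q}$. For Strassen's scheme in max-norm, $12$ becomes $2+2\sqrt2$. For the scheme of [1] in Frobenius norm, $10.01$ becomes less than $1.509$.
- The same bounds hold with the leading cost coefficient of an alternative basis implementation.
- Theorem 9 gives lower bounds for strategies with a limited number of choices per node. They match Theorem 8 for $p=2$. They also match it for $p=q=\infty$, under a condition met by all our examples, when the output is only permuted and changed in sign.
- Theorem 12 goes below these lower bounds by using doubled precision for a vanishing fraction of the operations.

Our bounds concern the pivoted algorithm, which depends on $(p,q)$. Unlike [1], we do not treat general bilinear maps or other norms.

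**Paper organization.** Section 2 fixes the representations and the model. Section 3 proves the error bound, and Section 4 the lower bounds. Section 5 applies the results to specific schemes and treats doubled precision.

## 2. Representations of recursive matrix products

### 2.1. Schemes and their variants

An $\langle m\times k\times n:r\rangle$ *scheme* $S$ is a list of nonzero real matrices $L_i,R_i,P_i$ such that
$$AB=\sum_{i=1}^r\langle L_i,A\rangle\langle R_i,B\rangle P_i\qquad(A\in\mathbb R^{m\times k},\ B\in\mathbb R^{k\times n}).$$
Put $g=mn$ and $\mu=\max(mk,kn,mn)$. We call $S$ *fast* if $\mu<r<mkn$, which forces $m,k,n\ge2$. All schemes below are fast.

The norms $\|\cdot\|_p$ are entrywise, so $\|\cdot\|_2$ is the Frobenius norm. The spectral norm is $\|\cdot\|_{\rm op}$, and $\odot$ is the entrywise product. With $1/q+1/q^\star=1$, the growth factor of [1] is
$$\gamma_{p,q}=\Big\|\sum_i\|L_i\|_{q^\star}\|R_i\|_{q^\star}\,|P_i|\Big\|_p .$$

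**Illustrating example.** In Strassen's scheme, a diagonal output entry uses four products. Their weights $\|L_i\|_1\|R_i\|_1$ are $4,4,2,2$, which gives Brent's factor $12$. A good choice of signs will let us use the weights $\|L_i\|_2\|R_i\|_2$ instead. These sum to $4+2\sqrt2$ for a diagonal entry and to $2\sqrt2$ for an off-diagonal one. Block exchanges will then replace the larger sum by the mean, $2+2\sqrt2$.

A product has *level* $s$ if its operands have formats $m^s\times k^s$ and $k^s\times n^s$. For a matrix $A$ with blocks $A_{xy}$, write $L(A)=\sum_{x,y}L_{xy}A_{xy}$. Small matrices act on block matrices blockwise, so $UA$ means $(U\otimes\mathrm{Id})A$.

Let $G$ be the group of pairs $(U,W)$ of signed permutation matrices of orders $m$ and $n$. Since $AB=U^\top\big((UA)(BW^\top)\big)W$, each pair defines a *variant* $(U^\top L_i,\ R_iW,\ U^\top P_iW)$ of $S$.

**Definition 1.** A *labelling of depth $h$* assigns an element of $G$ to every word of length less than $h$ over $\{1,\dots,r\}$. For a word $I=i_1\dots i_h$, let $L_I$ be the Kronecker product, over $t=1,\dots,h$, of the matrix $L_{i_t}$ of the variant that labels $i_1\dots i_{t-1}$. Define $R_I$ and $P_I$ likewise.

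Running $h$ levels of the recursion with these variants gives
$$AB=\sum_{|I|=h}P_I\otimes\big(L_I(A)\,R_I(B)\big).\tag{1}$$
For numbers $y_1,\dots,y_r$ we write $y_I=\prod_t y_{i_t}$. The entrywise norms of $L_I,R_I,P_I$ are the products of those of their factors, and do not depend on the labelling.

### 2.2. Model of computation

We use the standard model [5]. Arithmetic operations and square roots have an arbitrary relative error of at most $\varepsilon$. Constants independent of the operands are available to the same precision. Comparisons and sign changes are exact. Every operation has unit cost.

An algorithm has *error factor* $f$ in norms $(p,q)$ if its output always satisfies
$$\|\widehat C-AB\|_p\le\big(f\varepsilon+O(\varepsilon^2)\big)\|A\|_q\|B\|_q .$$
As in [1], the constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on the dimensions. Other implied constants do not.

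A *routine* for $S$ with *leading coefficient* $c_0$ is an algorithm that, at every level $s$:

- forms the $r^s$ products of the usual recursion on $S$, up to constant factors, and otherwise performs linear operations;
- uses $(c_0+o(1))r^s$ operations;
- has error factor $2^{O(s)}$.

The usual recursion and its versions with square changes of basis are routines [1, Theorems 18 and 23].

## 3. Bounds on the accuracy of pivoted recursion

### 3.1. The pivoted growth factor

**Definition 2.** Let $w_i=\|L_i\|_2\|R_i\|_2$, $a_i=w_i\|P_i\|_2$ and $b_i=w_i\|P_i\|_1$. Set
$$\theta=\frac1g\sum_i b_i,\qquad \tau=\max_i w_i\|P_i\|_\infty,\qquad \gamma_2=\sum_i a_i,\qquad \sigma=\Big(\sum_i a_i^2\Big)^{1/2},$$
$$\xi_\infty=\max(\theta,\tau),\qquad \xi_2=\max(\gamma_2/\sqrt g,\ \sigma),\qquad \nu_\infty=1,\qquad \nu_2=\frac1{k\sqrt g}.$$
For $(p,q)\in\{(\infty,\infty),(2,\infty),(2,2)\}$, the *pivoted growth factor* is $\xi_{p,q}=\nu_q\xi_p$. We also set $\xi_{\infty,2}=\xi_{2,2}$.

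Here $\gamma_2$ is the relaxed growth factor of [1]. A bound in norms $(2,2)$ implies the same bound in norms $(\infty,2)$, so the proofs only consider the first three pairs. For these, level $s$ operands satisfy $\|AB\|_p\le\Gamma_{p,q}^s\|A\|_q\|B\|_q$, where
$$\Gamma_{\infty,\infty}=k,\qquad\Gamma_{2,\infty}=k\sqrt g,\qquad\Gamma_{2,2}=1 .$$

**Lemma 3.** For these three pairs, $\Gamma_{p,q}<\xi_{p,q}$. Moreover,
$$\xi_{\infty,\infty}\le\gamma_{\infty,2}\le\gamma_{\infty,\infty},\qquad \xi_{2,\infty}\le\gamma_{2,2}\le\gamma_{2,\infty},\qquad \xi_{2,2}\le\frac{\gamma_{2,2}}{k\sqrt g}\le\frac{\gamma_{\infty,2}}k .$$

*Proof.* Let $Y=\sum_iw_i|P_i|$, so that $\gamma_{p,2}=\|Y\|_p$. The displayed inequalities follow from
$$\theta,\tau\le\|Y\|_\infty,\qquad \gamma_2\le\|Y\|_1\le\sqrt g\,\|Y\|_2,\qquad \sigma\le\|Y\|_2\le\sqrt g\,\|Y\|_\infty .$$

Since $\theta\ge\gamma_2/g$, the first claim reduces to $\gamma_2>mkn$. The scheme satisfies
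$$\sum_i(L_i)_{xy}(R_i)_{y'z}(P_i)_{x'z'}=\delta_{xx'}\delta_{yy'}\delta_{zz'}.\tag{2}$$
Summing over $x=x'$, $y=y'$ and $z=z'$ gives $mkn=\sum_i\langle P_i,L_iR_i\rangle\le\gamma_2$.

Suppose that equality holds. By the equality case of Cauchy–Schwarz, each triple $L_i,R_i,P_i$ is then proportional to $u_1u_2^\top,\ u_2u_3^\top,\ u_1u_3^\top$, for vectors depending on $i$. So (2) writes the identity matrix of order $mkn$ as a sum of $r$ matrices of rank one. This contradicts $r<mkn$. ∎

### 3.2. Bounds on the operands of recursive calls

The next lemma is a form of Spencer's hyperbolic cosine method [17].

**Lemma 4.** Given $M\ge1$ vectors in $\mathbb R^d$, one can compute in $O(Md)$ operations a vector $\chi\in\{\pm1\}^d$ such that every given $y$ satisfies
$$|\langle\chi,y\rangle|\le(2\ln(2M)+1)\|y\|_2 .$$
This remains true in rounded arithmetic when $\varepsilon$ is small enough.

*Proof.* Discard the zero vectors and scale the others to norm $1/2$. Put
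$$\Phi_t=\sum_y\Big(\prod_{x\le t}(1+\chi_xy_x)+\prod_{x\le t}(1-\chi_xy_x)\Big).$$
The two possible values of $\Phi_t$ have mean $\Phi_{t-1}$. Choosing the smaller one at each step gives $\Phi_d\le\Phi_0\le2M$.

Since $1+z\ge\exp(z-z^2)$ for $|z|\le1/2$, we get $\exp(|\langle\chi,y\rangle|-1/4)\le2M$. This is the claim with the constant $2\ln(2M)+1/2$.

All factors lie in $[1/2,3/2]$, so each $\Phi_t$ is computed with relative error $O(\varepsilon)$. In rounded arithmetic we therefore have $\Phi_d\le2M(1+O(\varepsilon))$, and the larger constant absorbs the difference. ∎

For $q=2$ we also use the flattening idea of Ailon and Chazelle [18]. Let $F_d$ be the Hartley matrix of order $d$, with entries $d^{-1/2}(\cos+\sin)(2\pi xy/d)$. It is orthogonal, and $\|F_d\|_\infty\le\sqrt{2/d}$.

**Lemma 5.** Let $A,B$ be operands of level $s$. Fix $q\in\{2,\infty\}$ and a labelling of depth $h$, with $1\le h\le s$. For $\varepsilon$ small enough, one can find in $2^{O(h)}\mu^s$ operations orthogonal matrices $U,V,W$ of orders $m^h,k^h,n^h$ such that, for all $I$,
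$$\|L_I(UAV^\top)\|_q\ \|R_I(VBW^\top)\|_q\le O(s^8)\,w_I\,\nu_q^h\,\|A\|_q\|B\|_q .$$
For $q=\infty$ they are diagonal sign matrices. In both cases the triple has at most $4^{m^h+k^h+n^h}$ possible values.

*Proof.* Cut $A$ into an $m^h\times k^h$ array of blocks. For a position $e$ inside a block, let $A[e]$ be the $m^h\times k^h$ matrix of the entries at position $e$. Define $B[e]$ similarly.

Consider any lists of $2^{O(h)}$ matrices $L$ and $R$ of these two formats. We first find diagonal sign matrices $D_1,D_2,D_3$ such that, for all $L,R,e$,
$$|\langle L,D_1A[e]D_2\rangle|\le\lambda^2\|L\odot A[e]\|_2,\qquad |\langle R,D_2B[e]D_3\rangle|\le\lambda^2\|R\odot B[e]\|_2,\tag{3}$$
with $\lambda=O(s)$.

Apply Lemma 4 to all columns of all matrices $L\odot A[e]$ to obtain $D_1$. The vector of column sums of $D_1(L\odot A[e])$ then has Euclidean norm at most $\lambda\|L\odot A[e]\|_2$. In the same way, the rows of the matrices $R\odot B[e]$ give $D_3$ and control the row sums of $(R\odot B[e])D_3$. Apply Lemma 4 to all these vectors of column sums and row sums together to obtain $D_2$.

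Each application involves at most $2^{O(h)}\mu^s$ vectors of length $2^{O(h)}$. This gives (3), the bound $\lambda=O(s)$, and the stated cost.

*Case $q=\infty$.* Use the lists $(L_I)$ and $(R_I)$, together with the inequality $\|L\odot A[e]\|_2\le\|L\|_2\|A[e]\|_\infty$.

*Case $q=2$.* First let $L$ range over the outer products of a row of $F_{m^h}$ with a row of $F_{k^h}$. Let $R$ range over those of $F_{k^h}$ and $F_{n^h}$. Put
$$A'=F_{m^h}D_1AD_2F_{k^h}^\top,\qquad B'=F_{k^h}D_2BD_3F_{n^h}^\top .$$
By (3), $\|A'[e]\|_\infty\le2\lambda^2(mk)^{-h/2}\|A[e]\|_2$. Now apply (3) to $A',B'$ and the lists $(L_I),(R_I)$. It gives sign matrices $D_1',D_2',D_3'$ with
$$|\langle L_I,D_1'A'[e]D_2'\rangle|\le2\lambda^4(mk)^{-h/2}\|L_I\|_2\|A[e]\|_2 .$$
Square this, sum over $e$, and do the same for $B$. This proves the claim with $U=D_1'F_{m^h}D_1$, $V=D_2'F_{k^h}D_2$ and $W=D_3'F_{n^h}D_3$.

In rounded arithmetic, the vectors passed to Lemma 4 carry errors $O(\varepsilon)\|A\|_q$ or $O(\varepsilon)\|B\|_q$, according to the operand they come from. The final bound changes by $O(\varepsilon)\|A\|_q\|B\|_q$, which is absorbed for small $\varepsilon$. ∎

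### 3.3. Bounds on the recombination of errors

We now choose the labelling, independently of the operands, so that the errors of the recursive calls do not accumulate in one direction.

Let $H$ be symmetric, let $\eta>0$, and let $Y$ be a random matrix with $0\preceq Y\preceq\mathrm{Id}$. The basic step of the matrix Chernoff bound [19, Corollary 3.3 and Lemma 5.8] is
$$\mathbb E\operatorname{tr}\exp\big(H+\eta Y-(\mathrm e^\eta-1)\mathbb EY\big)\le\operatorname{tr}\exp H.\tag{4}$$
We use it greedily, in the spirit of [20].

An element of $G$ acts on $\mathbb R^{m\times n}\simeq\mathbb R^g$ by a signed permutation matrix $O$. For a uniformly random element and any $g\times g$ matrix $X$,
$$\mathbb E\,OXO^\top=\frac{\operatorname{tr}X}{g}\,\mathrm{Id}.\tag{5}$$
Indeed, the signs cancel the off-diagonal entries and the permutations equalize the diagonal.

Given $g\times g$ matrices $X_1,\dots,X_r$ and a labelling with actions $O_J$, define
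$$X_{[\emptyset]}=1,\qquad X_{[Ji]}=X_{[J]}\otimes O_JX_iO_J^\top .$$

**Lemma 6.** Let $X_1,\dots,X_r$ be positive semidefinite of trace one. Let $\zeta_I\ge0$ for $|I|=h$, and extend $\zeta$ to shorter words by $\zeta_J=g^{-1}\sum_i\zeta_{Ji}$. Suppose that every word $J=j_1\dots j_d$ with $0\le d\le h$ satisfies
$$\zeta_J\prod_{t\le d}\|X_{j_t}\|_{\rm op}\le1.\tag{6}$$
Then one can compute in $2^{O(h)}$ operations a labelling with $\big\|\sum_{|I|=h}\zeta_IX_{[I]}\big\|_{\rm op}=O(h^3)$.

*Proof.* Let $M_d=\sum_{|J|=d}\zeta_JX_{[J]}$, so that $M_0\le1$. Suppose that the words of length less than $d$ are labelled. For $|J|=d$, put
$$Y_J=\frac1r\sum_i\zeta_{Ji}X_{[Ji]} .$$
This matrix depends only on the label of $J$. By (6), $0\preceq Y_J\preceq\mathrm{Id}$. By (5), a uniformly random label gives $\mathbb EY_J=r^{-1}\zeta_JX_{[J]}\otimes\mathrm{Id}$.

Take $\eta=1/h$ and start from $H=0$. For each $J$ in turn, add $\eta Y_J-(\mathrm e^\eta-1)\mathbb EY_J$ to $H$, choosing the label that minimizes $\operatorname{tr}\exp H$. By (4), this trace does not increase.

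It suffices to compare traces computed with relative error $r^{-h}/4$, since the total increase is then by a factor less than $3$. The matrix $H$ has order and norm $2^{O(h)}$. So $\operatorname{tr}\big((\mathrm{Id}+2^{-t}H)^{2^t}\big)$, for a suitable $t=O(h)$, provides this accuracy in $2^{O(h)}$ operations.

At the end, $\operatorname{tr}\exp H\le3g^h$, and therefore
$$\eta M_{d+1}\preceq(\mathrm e^\eta-1)\,M_d\otimes\mathrm{Id}+r\ln(3g^h)\,\mathrm{Id}.$$
Since $\mathrm e^\eta-1\le\eta+\eta^2$, we obtain
$$\|M_{d+1}\|_{\rm op}\le(1+1/h)\|M_d\|_{\rm op}+O(h^2).$$
Iterating $h$ times proves the lemma. ∎

**Proposition 7.** Let $p\in\{2,\infty\}$. One can compute in $2^{O(h)}$ operations a labelling of depth $h$ such that all matrices $E_I$ of a common format satisfy
$$\Big\|\sum_{|I|=h}P_I\otimes E_I\Big\|_p\le O(h^3)\,\xi_p^h\,\max_I\frac{\|E_I\|_p}{w_I}.$$
This also holds for arbitrary positive numbers $w_i$, with $\xi_p$ computed from them as in Definition 2.

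*Proof.* Assume that $\|E_I\|_p\le w_I$ for all $I$.

*Case $p=\infty$.* Let $X_i$ be the diagonal matrix of the entries of $|P_i|/\|P_i\|_1$, and let $\zeta_I=b_I/\xi_\infty^h$. For $|J|=d$ we have $\zeta_J=b_J\theta^{h-d}/\xi_\infty^h$. So the left side of (6) is at most $\tau^d\theta^{h-d}/\xi_\infty^h\le1$.

The diagonal of $\sum_I\zeta_IX_{[I]}$ lists the entries of $\xi_\infty^{-h}\sum_Iw_I|P_I|$. Lemma 6 gives the claim.

*Case $p=2$.* Let $X_i$ be the orthogonal projector onto the line spanned by $P_i\in\mathbb R^g$. Put
$$\zeta_I=\min_{0\le d\le h}\ \prod_{t>d}\frac{g\,a_{i_t}}{\gamma_2}.$$
For $|J|=d$, bound this minimum by its term of index $d$ and sum over the extensions of $J$. This gives $\zeta_J\le1$, so (6) holds.

The reciprocal of a minimum is at most the sum of the reciprocals. Hence
$$\sum_I\frac{a_I^2}{\zeta_I}\le\sum_{d=0}^h\sigma^{2d}\Big(\frac{\gamma_2^2}g\Big)^{h-d}\le(h+1)\,\xi_2^{2h}.$$

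Let $Q$ have the format of $\sum_IP_I\otimes E_I$, with $\|Q\|_2=1$, and put $Q_I=P_I(Q)/\|P_I\|_2$. Applying Lemma 6 at each position inside the blocks gives $\sum_I\zeta_I\|Q_I\|_2^2=O(h^3)$. Therefore
$$\Big\langle Q,\sum_IP_I\otimes E_I\Big\rangle\le\sum_Ia_I\|Q_I\|_2\le\Big(\sum_I\frac{a_I^2}{\zeta_I}\Big)^{1/2}\Big(\sum_I\zeta_I\|Q_I\|_2^2\Big)^{1/2}=O(h^2)\,\xi_2^h .$$
Taking the supremum over $Q$ gives the claim.

Neither case used the relation between $w_i$ and $L_i,R_i$. ∎

### 3.4. Forward error of the pivoted algorithm

Fix $(p,q)$, a routine for $S$, and a small constant $c\in(0,1/2]$ chosen below. For an input of level $\ell$, put $s_0=\lceil\ln\ell\rceil$. We may assume that $cs_0\ge2$, because the finitely many smaller levels can be left to the routine.

> **Algorithm 1: pivoted product of operands $A,B$ of level $s$.**
> 1. If $s\le s_0$, return the result of the routine.
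> 2. Set $h=\lfloor cs\rfloor$ and compute the labelling of Proposition 7.
> 3. Compute $U,V,W$ by Lemma 5.
> 4. Form $A_I=L_I(UAV^\top)$ and $B_I=R_I(VBW^\top)$ for all $|I|=h$.
> 5. Compute each $C_I=A_IB_I$ by a recursive call at level $s-h$.
> 6. Return $U^\top\big(\sum_IP_I\otimes C_I\big)W$.

The algorithm is correct by (1). For $p=q=\infty$, it differs from the recursion on $S$ only by sign changes and block exchanges, and by the search for them.

**Theorem 8.** Let $S$ be a fast scheme that has a routine with leading coefficient $c_0$, and let $p,q\in\{2,\infty\}$. For $c$ small enough, Algorithm 1 multiplies operands of level $\ell$ using $r^\ell$ leaf products and $(c_0+o(1))r^\ell$ operations in total, pivot search included. It satisfies
$$\|\widehat C-AB\|_p\le\Big(\ell^{O(\log\ell)}\,\xi_{p,q}^{\,\ell}\,\varepsilon+O(\varepsilon^2)\Big)\|A\|_q\|B\|_q .$$
For $(p,q)=(\infty,2)$, one runs the algorithm for $(2,2)$.

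*Proof.* Write $\xi=\xi_{p,q}$ and $\Gamma=\Gamma_{p,q}$, and let $f_s$ be the error factor at level $s$. We omit terms in $\varepsilon^2$. The letter $K$ denotes a large enough constant that depends on $S$ but not on $c$.

*Error.* Let $\widehat A_I,\widehat B_I$ be the computed operands, and write the results of Step 5 as $\widehat A_I\widehat B_I+E_I$. Then
$$\widehat C-AB=U^\top\Big(\sum_IP_I\otimes E_I\Big)W+U^\top\Big(\sum_IP_I\otimes(\widehat A_I\widehat B_I-A_IB_I)\Big)W+\Delta,\tag{7}$$
where $\Delta$ is the rounding error of Step 6.

Steps 4 and 6 act separately on each position inside the blocks. At each position they apply a bounded number of linear maps whose dimensions and coefficients are at most $2^{O(h)}$. Their norms are therefore $2^{O(h)}$, and their rounding errors are at most $2^{O(h)}\varepsilon$ times the norm of their input. The exact product in between has norm at most $\Gamma^{s-h}\le\Gamma^s$. So the last two terms of (7) together have $p$-norm at most $K^h\Gamma^s\varepsilon\|A\|_q\|B\|_q$.

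For the first term, Lemma 5 gives
$$\|E_I\|_p\le f_{s-h}\,\varepsilon\,\|A_I\|_q\|B_I\|_q\le O(s^8)\,f_{s-h}\,\varepsilon\,w_I\,\nu_q^h\,\|A\|_q\|B\|_q .$$
The matrices $U$ and $W$ preserve the $p$-norm: they are orthogonal, and they are sign matrices when $p=q=\infty$. Proposition 7 now yields
$$f_s\le O(s^{11})\,\xi^h f_{s-h}+K^h\Gamma^s.\tag{8}$$

By Lemma 3, we can take $c$ so small that $K^c\Gamma\le\xi$. Then
$$f_s/\xi^s\le O(\ell^{11})\,f_{s-h}/\xi^{s-h}+1 .$$
Since $s-h\le(1-c/2)s$, a level $s_*\in[s_0/2,s_0]$ is reached after $O(\log\ell)$ nested calls. At that level, $f_{s_*}=2^{O(s_0)}=\ell^{O(1)}$. This proves the error bound.

*Cost.* Apart from its recursive calls, a call at level $s>s_0$ costs at most $K^h\mu^s$. There are at most $r^{\ell-s}$ such calls. Take $c$ so small that also $K^c\mu<r$. Their total cost is then at most
$$r^\ell\sum_{s>s_0}(K^c\mu/r)^s=o(r^\ell).$$
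The routine is called $r^{\ell-s_*}$ times. Since $s_*\to\infty$, these calls cost $(c_0+o(1))r^\ell$. ∎

For square matrices of order $N=m^\ell$, the prefactor $\ell^{O(\log\ell)}$ is $\exp(O((\log\log N)^2))=N^{o(1)}$.

## 4. Optimality of the pivoted growth factor

### 4.1. Lower bounds on pivoting strategies

Let $\mathcal F$ be a finite family of fast schemes with the same $m,k,n$. A *strategy* over $\mathcal F$, for inputs of level $\ell$, has a finite set $\mathcal G_s$ for each $1\le s\le\ell$. Its elements are tuples $(S,U,V,W)$, where $S\in\mathcal F$ and $U,V,W$ are orthogonal of orders $m^s,k^s,n^s$.

At each node of level $s$, the strategy picks a tuple in $\mathcal G_s$ as an arbitrary function of the whole input. If $A,B$ are the operands of the node, it applies one level of $S$ to $(UAV^\top,VBW^\top)$ and transforms the result back.

The strategy is *$(\kappa,s_1)$-limited* if $|\mathcal G_s|=1$ for $s\le s_1$ and $\ln|\mathcal G_s|\le\exp(\kappa s)$ for $s>s_1$. It may thus have doubly exponentially many choices per node, except in a constant number of bottom levels.

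**Theorem 9.** For every $\mathcal F$ there are $\kappa>0$ and $s_1$ such that, for all large $\ell$, the error factor $f$ of every $(\kappa,s_1)$-limited strategy in the standard model satisfies $f=\Omega(x^\ell/\ell)$. Here:

1. for $p=2$ and $q\in\{2,\infty\}$, $\ x=\nu_q\max\big(\min_{\mathcal F}\gamma_2/\sqrt g,\ \min_{\mathcal F}\sigma\big)$;
2. for $p=q=\infty$, $\ x=\min_{\mathcal F}\theta$, provided that all $U$ and $W$ are signed permutations.

This holds even if only the leaf products are rounded.

*Proof.* We first construct an input on which no choice makes most leaves small. For each scheme in $\mathcal F$, consider the three probability vectors
$$\pi_i=\frac{b_i}{g\theta},\qquad\pi_i=\frac{a_i}{\gamma_2},\qquad\pi_i=\frac{a_i^2}{\sigma^2}.$$

The $L_i$ span $\mathbb R^{mk}$, since a matrix $A$ orthogonal to all of them satisfies $AB=0$ for all $B$. Hence the $\pi$-average of the orthogonal projectors onto the $L_i$ is positive definite of trace one. As $mk\ge2$, its spectral norm is less than one. The same holds for the $R_i$. Let $\rho<1$ bound these finitely many norms.

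Fix one of the three rules for $\pi$. Define $v_0(\alpha,\beta)=\min(|\alpha|,|\beta|)$ and
$$v_s(A,B)=\min_{(S,U,V,W)\in\mathcal G_s}\ \sum_i\pi_i\,v_{s-1}\Big(\frac{L_i(UAV^\top)}{\|L_i\|_2},\frac{R_i(VBW^\top)}{\|R_i\|_2}\Big).\tag{9}$$
We have $\sum_i\pi_i\|L_i(A)\|_2^2/\|L_i\|_2^2\le\rho\|A\|_2^2$, and likewise for $B$. By induction and Cauchy–Schwarz, each sum in (9) is $\rho^{s/2}$-Lipschitz in $(A,B)$ for the Euclidean norm. So is their minimum $v_s$.

Let $A,B$ have independent standard Gaussian entries, and put $\bar v_s=\mathbb Ev_s$. For a fixed tuple, each argument pair of $v_{s-1}$ in (9) is again standard Gaussian. So each sum has mean $\bar v_{s-1}$.

A $\Lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb E\exp(t(\varphi-\mathbb E\varphi))\le\exp(t^2\Lambda^2/2)$ for all real $t$ [21, Theorem 5.5]. It follows that the minimum of $M$ such functions with a common mean has expectation at least that mean minus $\Lambda\sqrt{2\ln M}$. Thus
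$$\bar v_s\ge\bar v_{s-1}-\rho^{s/2}\sqrt{2\ln|\mathcal G_s|}.$$

Choose $\kappa$ with $\rho\exp\kappa<1$, and then $s_1$ with $\sum_{s>s_1}\sqrt2\,(\rho\exp\kappa)^{s/2}\le\bar v_0/2$. This gives $\bar v_\ell\ge\bar v_0/2>0$. By the same concentration inequality, $v_\ell\ge\bar v_0/4$ with probability tending to one. Also $\|A\|_\infty,\|B\|_\infty=O(\sqrt\ell)$ with probability tending to one. Fix an input with both properties. It satisfies
$$\|A\|_q\|B\|_q=O(\ell)\,\nu_q^{-\ell}.\tag{10}$$

Run the strategy on this input. For a leaf $I$, form $w_I,a_I,b_I,\pi_I$ from the schemes on its path. Its product is $w_I\alpha_I\beta_I$, where $\alpha_I,\beta_I$ are its operands normalized as in (9). By (9), $\sum_I\pi_I\min(|\alpha_I|,|\beta_I|)\ge v_\ell(A,B)$. Jensen's inequality then gives
$$\sum_I\pi_I|\alpha_I\beta_I|=\Omega(1),\qquad\sum_I\pi_I(\alpha_I\beta_I)^2=\Omega(1).\tag{11}$$

Let $\widetilde P_I$ be the matrix by which this product enters the output. Then $w_I\|\widetilde P_I\|_2=a_I$, and under the hypothesis of part 2 also $w_I\|\widetilde P_I\|_1=b_I$. If only the leaf products are rounded, the error is
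$$\varepsilon\sum_I\delta_I\,w_I\alpha_I\beta_I\,\widetilde P_I,$$
with arbitrary $|\delta_I|\le1$. Let $\varepsilon\mathcal E_p$ be its largest possible $p$-norm. We bound $\mathcal E_p$ in three ways, each with the input built for the corresponding rule $\pi$, using (11).

- *First rule.* Choose the $\delta_I$ to maximize one output entry, and average over the $g^\ell$ entries:
$$\mathcal E_\infty\ge g^{-\ell}\sum_Ib_I|\alpha_I\beta_I|=\Omega\big((\min\theta)^\ell\big).$$
- *Second rule.* For any matrix $Q$, suitable signs give $\mathcal E_2\|Q\|_2\ge\sum_Iw_I|\alpha_I\beta_I|\,|\langle\widetilde P_I,Q\rangle|$. Average over a standard Gaussian $Q$:
$$\mathcal E_2\ge\sqrt{2/\pi}\;g^{-\ell/2}\sum_Ia_I|\alpha_I\beta_I|=\Omega\big((\min\gamma_2/\sqrt g)^\ell\big).$$
- *Third rule.* Average the squared norm over independent random signs $\delta_I$:
$$\mathcal E_2^2\ge\sum_Ia_I^2(\alpha_I\beta_I)^2=\Omega\big((\min\sigma)^{2\ell}\big).$$

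Dividing by (10) concludes the proof. ∎

### 4.2. Exact factors, and the optimum along Strassen's orbit

When only its leaf products are rounded, Algorithm 1 is a strategy over $\{S\}$. It makes no choice at levels $s\le s_*$. At the other levels, Lemma 5 gives $\ln|\mathcal G_s|=O(\mu^{cs})$. It is therefore $(\kappa,s_1)$-limited when $c$ is small and $\ell$ is large.

**Corollary 10.** Consider the limited strategies of Theorem 9 in the standard model.

1. Over a single fast scheme, the best growth rate of the error factor is exactly $\xi_{2,q}$ in norms $(2,q)$. If $\tau\le\theta$ and $U,W$ are restricted to signed permutations, it is exactly $\xi_{\infty,\infty}$ in norms $(\infty,\infty)$.
2. Over all finite families of real $\langle2\times2\times2:7\rangle$ schemes, the best growth rate in norms $(2,2)$ is
$$\frac{\sqrt2}4+\frac2{\sqrt3}=1.5082\ldots$$

*Proof.* Part 1 combines Theorems 8 and 9.

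For part 2, every real $\langle2\times2\times2:7\rangle$ scheme has $\gamma_2\ge2\sqrt2+16/\sqrt3$. This follows from the orbit minimum of Xie et al. [12, §3.2] and de Groote's theorem that these schemes form a single orbit [22]. Theorem 9 gives one eighth of this value as a lower bound. The scheme of [1, Eq. (98)] attains the minimum of $\gamma_2$ and has $\sigma=\sqrt{200}/3<\gamma_2/2$. So Theorem 8 gives the matching upper bound. ∎

The quantity $\gamma_2$ serves in [1] as a smooth upper bound on $\gamma_{2,2}$. Corollary 10 shows that $\gamma_2/(mkn)$ is the exact Frobenius growth rate after pivoting, whenever $\sigma\le\gamma_2/\sqrt g$.

## 5. Applications to Strassen's and Smirnov's schemes

### 5.1. Values of the growth factors

We consider Winograd's and Strassen's schemes, and the accurate $\langle2\times2\times2:7\rangle$ and $\langle3\times3\times6:40\rangle$ schemes of [1]. We add the *conjugate scheme*, obtained by writing Strassen's formulas for $T^{-1}AT$ and $T^{-1}BT$, where
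$$T=\begin{bmatrix}1&-1/2\\0&\sqrt3/2\end{bmatrix}.$$
Its matrices are $T^{-\top}L_iT^\top$, $T^{-\top}R_iT^\top$ and $TP_iT^{-1}$. It is another representative of the minimizer of $\gamma_2$ found in [1].

The triples $(w_i,\|P_i\|_1,\|P_i\|_2)$ are read from the coefficients.

- **Winograd:** $(1,4,2)$, $(1,1,1)$ and $(3,3,\sqrt3)$ once each; $(2,1,1)$ and $(2,2,\sqrt2)$ twice each.
- **Strassen:** $(2,2,\sqrt2)$ once, $(2,1,1)$ twice, and $(\sqrt2,2,\sqrt2)$ four times.
- **Accurate $\langle2\times2\times2:7\rangle$:** $(2,1+\sqrt3,\sqrt2)$ once. The other six have $w_i=4/3$ and $\|P_i\|_2=2/\sqrt3$, and their norms $\|P_i\|_1$ sum to $5+10/\sqrt3$.
- **Conjugate:** $(2,2,\sqrt2)$ once. The other six have $w_i=4/3$ and $\|P_i\|_2=2/\sqrt3$, and their norms $\|P_i\|_1$ sum to $6+8/\sqrt3$.
- **Accurate $\langle3\times3\times6:40\rangle$:** $(3\sqrt6/4,\,9/2,\,3/2)$ sixteen times and $(\sqrt{10}/2,\,5,\,\sqrt{10}/2)$ twenty-four times.

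In all five cases $\tau\le\theta$ and $\sigma\le\gamma_2/\sqrt g$.

**Table 1.** The factor $\gamma_{p,q}$ reported in [1, Table 1], followed by $\xi_{p,q}$ rounded up. The conjugate scheme is not tabulated in [1].

| Scheme | $(\infty,\infty)$ | $(2,\infty)$ | $(2,2)$ | $(\infty,2)$ |
|---|---|---|---|---|
| Winograd | 18 → **6.5** | 31.3 → **8.927** | 14 → **2.232** | 8 → **2.232** |
| Strassen | 12 → **4.829** | 17.89 → **7.415** | 10.46 → **1.854** | 6.83 → **1.854** |
| Accurate $\langle2,2,2\rangle$ | 17.48 → **4.958** | 27.71 → **6.034** | 10.01 → **1.509** | 5.97 → **1.509** |
| Conjugate | **4.540** | **6.034** | **1.509** | **1.509** |
| Accurate $\langle3,3,6\rangle$ | 134 → **17.890** | 518.16 → **24.535** | 76.95 → **1.928** | 20.00 → **1.928** |

### 5.2. Alternative bases

Karstadt and Schwartz [9] give a seven-product routine with leading coefficient $5$. Every real seven-product scheme is obtained from theirs by an isotropy, up to scaling and ordering of the products [22]. An isotropy can be absorbed into the changes of basis, so every such scheme has a routine with $c_0=5$. Theorem 8 gives the following.

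**Corollary 11.** Matrices of order $N=2^\ell$ can be multiplied deterministically in $(5+o(1))N^{\log_27}$ operations with any one of these error factors:

1. $N^{\log_2(2+2\sqrt2)+o(1)}=O(N^{2.272})$ in max-norm, with Strassen's scheme;
2. $N^{\log_2(3+8/(3\sqrt3))+o(1)}=O(N^{2.183})$ in max-norm, with the conjugate scheme;
3. $N^{\log_2(\sqrt2/4+2/\sqrt3)+o(1)}=O(N^{0.593})$ in Frobenius norm, with the accurate scheme.

At this cost, [1, Theorem 23] gives the accurate scheme the exponents $7.52$ in max-norm and $6.86$ in Frobenius norm. The authors of [1] could not reproduce the proof in [10] that a change of basis preserves the growth factor. We do not need that statement, because the change of basis only affects the last $O(\log\ell)$ levels.

### 5.3. Doubled precision on a vanishing fraction of the operations

The leaves that dominate the error need not be those that dominate the cost. To exploit this, suppose that an *extended* arithmetic is also available, with relative errors $O(\varepsilon^2)$ and cost $O(1)$ per operation. Double-word arithmetic [23] is the usual realization.

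Let $\bar a$ and $\bar b$ be the geometric means of the $a_i$ and of the $b_i$. Put
$$\bar\xi_{\infty,\infty}=r\bar b/g,\qquad\bar\xi_{2,q}=\nu_q\,r\bar a/\sqrt g .$$
Then $\bar\xi_{p,q}\le\xi_{p,q}$, and the inequality is strict unless the $b_i$, respectively the $a_i$, are all equal.

**Theorem 12.** Assume the hypotheses of Theorem 8 and an extended arithmetic, and let $(p,q)\in\{(\infty,\infty),(2,\infty),(2,2)\}$. There is a deterministic algorithm of cost $(c_0+o(1))r^\ell$, using $o(r^\ell)$ extended operations, whose error factor is
$$\exp\big(O(\ell^{2/3})\big)\,\max(\bar\xi_{p,q},\Gamma_{p,q})^\ell .$$

*Proof.* Put $\omega_i=\bar b/b_i$ if $p=\infty$, and $\omega_i=\bar a/a_i$ if $p=2$. In Algorithm 1, apply Proposition 7 with the numbers $w_i\omega_i$ in place of $w_i$.

For $p=\infty$, the new $\theta$ is $r\bar b/g$ and the new $\tau$ is at most $\bar b$. For $p=2$, the new $\gamma_2$ is $r\bar a$ and the new $\sigma$ is $\sqrt r\,\bar a$. Since $r>g$, the new value of $\nu_q\xi_p$ is $\bar\xi_{p,q}$ in both cases.

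Run Steps 2–4 and 6 in extended arithmetic, which takes $o(r^\ell)$ operations. The calls to the routine are indexed by the words $J$ of length $\ell-s_*$. Run call $J$ in extended arithmetic if $\omega_J<\exp(-\ell^{2/3})$. Otherwise, round its operands and run it in working precision.

For a uniformly random $J$, the number $\ln\omega_J$ is a sum of at most $\ell$ independent, bounded, centered variables. By Chebyshev's inequality, a fraction $O(\ell^{-1/3})$ of the calls is extended. This proves the cost bound.

An extended call has error factor zero. So every call $J$ to the routine has error factor at most $\omega_Jf_{s_*}$, where now $f_{s_*}=\exp(\ell^{2/3})\,2^{O(s_*)}$. The last two terms of (7) are of order $\varepsilon^2$. By induction, the argument leading to (8) shows that the call of Algorithm 1 at a node $J$ of level $s$ has error factor at most $\omega_Jf_s$, with
$$f_s=O(s^{11})\,\bar\xi_{p,q}^{\,h}\,f_{s-h}.$$
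At the root, $\omega_\emptyset=1$ and $f_\ell\le\exp(O(\ell^{2/3}))\,\bar\xi_{p,q}^{\,\ell}$. Rounding the output to working precision adds $\Gamma_{p,q}^\ell$. ∎

For Strassen's scheme, $\bar b=2^{10/7}$, and the max-norm error factor becomes $O(N^{2.236})$.

For the accurate seven-product scheme,
$$7\bar a=\tfrac{28}{9}\,2^{11/14}\,3^{5/7}=11.755\ldots$$
This is exactly the lower bound on $\gamma_2$ proved in [1, §4.4]. By [12], no scheme attains it. Theorem 12 nevertheless gives the error exponent that such a scheme would have, with a Frobenius error factor $O(N^{0.556})$.

## 6. Conclusion and future work

Pivoting improves the error bound of recursive matrix multiplication in two ways. Signs chosen from the operands keep the inputs of the recursive calls small. Variants chosen along the tree spread the errors of these calls over the output. Neither changes the leading term of the cost, and the resulting factors are exact in the cases of Corollary 10.

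Three questions remain open. We do not know the exact rate in norms $(\infty,2)$, where we only use the Frobenius bound. We have not minimized $\theta$ along Strassen's orbit, so another seven-product scheme may improve the exponent $2.183$. Finally, our constants are large and we report no experiments, so the effect of simpler pivoting rules at small depths has still to be measured.

## References

[1] J.-G. Dumas, C. Pernet, A. Sedoglavic. Towards automated generation of fast and accurate algorithms for recursive matrix multiplication. arXiv:2506.19405, 2025.

[2] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[3] R. P. Brent. Algorithms for matrix multiplication. Technical Report CS 157, Stanford University, 1970.

[4] D. Bini, G. Lotti. Stability of fast algorithms for matrix multiplication. *Numer. Math.* 36, 1980.

[5] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

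[6] J. Demmel, I. Dumitriu, O. Holtz, R. Kleinberg. Fast matrix multiplication is stable. *Numer. Math.* 106, 2007.

[7] G. Ballard, A. R. Benson, A. Druinsky, B. Lipshitz, O. Schwartz. Improving the numerical stability of fast matrix multiplication. *SIAM J. Matrix Anal. Appl.* 37, 2016.

[8] Z. Dai, L.-H. Lim. Numerical stability and tensor nuclear norm. *Numer. Math.* 155, 2023.

[9] E. Karstadt, O. Schwartz. Matrix multiplication, a little faster. *J. ACM* 67, 2020.

[10] O. Schwartz, S. Toledo, N. Vaknin, G. Wiernik. Alternative basis matrix multiplication is fast and stable. *IPDPS*, 2024.

[11] J.-G. Dumas, C. Pernet, A. Sedoglavic. A more accurate rational non-commutative algorithm for multiplying 4x4 matrices using 48 multiplications. arXiv:2603.18699, 2026.

[12] S. Xie, S. Xie, Y. Cao, D. Ran, W. Yang, T. Xie. Fast matrix multiplication in fp8: certified coefficient optimization and measured error. arXiv:2609.26077, 2026.

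[13] R. R. Castrapel, J. L. Gustafson. Precision improvement method for the Strassen/Winograd matrix multiplication method. US Patent 7,209,939, 2007.

[14] P. D'Alberto. The better accuracy of Strassen–Winograd algorithms (FastMMW). *Adv. Linear Algebra Matrix Theory* 4, 2014.

[15] O. A. Malik, S. Becker. Randomization of approximate bilinear computation for matrix multiplication. arXiv:1905.07439, 2019.

[16] H. De Silva, J. L. Gustafson, W.-F. Wong. Making Strassen matrix multiplication safe. *HiPC*, 2018.

[17] J. Spencer. Balancing games. *J. Combin. Theory Ser. B* 23, 1977.

[18] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[20] A. Wigderson, D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory Comput.* 4, 2008.

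[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] H. F. de Groote. On varieties of optimal algorithms for the computation of bilinear mappings II. *Theoret. Comput. Sci.* 7, 1978.

[23] M. Joldes, J.-M. Muller, V. Popescu. Tight and rigorous error bounds for basic building blocks of double-word arithmetic. *ACM Trans. Math. Software* 44, 2017.
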